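# Limits of the Stochastic Penalty-Barrier Method for Constrained Machine Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Stochastic Penalty-Barrier Method (SPBM) of Bosák et al. is known to reach critical points of a mini-batched Lagrangian, with no guarantee of feasibility or complementarity. We determine the best such guarantee for SGD steps with power-law step sizes. We consider bounded runs on tame problems with $m$ constraints, bounded gradients, sub-Gaussian noise and a uniform constraint qualification. For batch size $B\gtrsim\log(m+1)$, the best worst-case KKT residual over all summable schedules and all monotone non-summable dual schedules is of order $\sqrt{\log(m+1)/B}$. Each of the non-summable schedules cycles forever on some noiseless problem with one linear constraint. The step-size threshold for this failure is sharp: with noiseless constraints, suitable hyperparameters and steps $o(1/k)$, all limit points are KKT points. Finally, we give a problem with Gaussian noise on which no penalty function of the batch mean has a local minimizer with residual below order $\sqrt{\log(1+\min\{m,B\})/B}$.

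## 1 Introduction

Learned models are often required to respect fairness, safety or physical laws. Constrained machine learning (CML) writes such requirements as
$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad g(x)\le 0,\tag{1}$$
where $f(x)=\mathbb E f(x,\xi)$ and $g(x)=\mathbb E g(x,\xi)\in\mathbb R^m$ may be non-convex and non-smooth.

Bosák et al. [1] proposed SPBM for (1). They show that mini-batching distorts each constraint by $O(1/(Bp))$, where $p$ is the penalty parameter. For tame (o-minimally definable) problems and summable dual schedules, they prove criticality for the distorted Lagrangian. They also give a flat infeasible region from which the method cannot escape. Feasibility, complementarity and non-summable schedules are left open. This leads to the question:

> *Once infeasible traps are excluded, how close to a KKT point can SPBM be guaranteed to come?*

Write $\epsilon:=\sqrt{\log(m+1)/B}$. Our results concern SGD steps, bounded runs, and the trap-free problems of Assumption 1.

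- *Optimal accuracy:* For small $\epsilon$, one explicit configuration of SPBM has KKT residual $O(\epsilon)$. With power-law primal steps, no configuration with summable schedules or a monotone non-summable dual schedule has a better order (Theorem 3).
- *Non-summable schedules:* With power-law primal steps, every monotone non-summable dual schedule cycles on some noiseless planar problem with one linear constraint (Theorem 2). This includes steps $a/k$ for every $a>0$. With steps $o(1/k)$, a fixed penalty, a power-law dual schedule, a large dual cap and noiseless constraints, SPBM reaches exact KKT points (Proposition 1).
- *Other penalty functions:* On a problem with Gaussian noise, the lower bound holds, with $\min\{m,B\}$ in place of $m$, for the local minimizers of every penalty of the batch mean. The penalty may be designed with full knowledge of the problem (Theorem 1).

**Related work.** SPBM builds on the deterministic method of Ben-Tal and Zibulevsky [2]. Its main competitor, SSL-ALM, has KKT guarantees for smooth objectives with linear constraints [3].

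The closest work on sampling bias is by Liu et al. [4]. For the standard augmented Lagrangian on convex problems, they exhibit a bias of order $B^{-1/2}$ in the multiplier signal and a stable non-KKT equilibrium. They remove the bias by tracking the constraint values. Levy et al. [5] prove mini-batch bias bounds of orders $B^{-1/2}$ and $B^{-1}$ for specific robust objectives. These works fix the outer function, whereas our lower bounds hold after optimizing over the hyperparameters or over the function itself.

Our cycle is a form of integrator windup, which is familiar in control. The same lack of forgetting slows optimistic multiplicative weights in games [6]. Anagnostides et al. [7] use it, through a comparison of dwell times as we do, to show that follow-the-regularized-leader need not converge. Their objective oscillates infinitely often and is not tame, while ours is. Proposition 1 uses the stochastic approximation theory of [9, 10]. Reducing a Lagrangian method to an exact penalty is an idea that also appears, for different updates, in Xiao et al. [8].

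## 2 Review of the Stochastic Penalty-Barrier Method

Let $\bar f,\bar g$ be means over $B$ i.i.d. samples, and let $\partial$ be the Clarke subdifferential. The mini-batch Lagrangian is
$$\bar{\mathcal L}_p(x,\lambda)=\bar f(x)+\sum_{i=1}^m\lambda_ip_i\,\varphi(\bar g_i(x)/p_i),$$
where $\varphi$ is the quadratic-logarithmic or the quadratic-reciprocal function of [2]. Both are definable and $C^2$, vanish at $0$, and satisfy
$$\varphi'>0,\qquad 0<\varphi''\le1,\qquad \varphi'(t)\ge1+t\ \text{ with equality for }t\ge0,\qquad |t|\varphi'(t)\le1\ \text{ for }t\le0.\tag{2}$$

SPBM [1, Algorithm 2] starts from $s^0=x^0$ and positive $\lambda^0,p^0$. At step $k$ it draws a batch, measurably selects $\nabla^k\in\partial_x\bar{\mathcal L}_{p^k}(x^k,\lambda^k)$, and sets
$$\begin{aligned}
x^{k+1}&=x^k-\alpha_k\big(\nabla^k+\mu(x^k-s^k)\big),\qquad s^{k+1}=\delta s^k+(1-\delta)x^{k+1},\\
\lambda_i^{k+1}&=\min\big\{\Lambda,\ \lambda_i^k\big(1-\beta_k+\beta_k\varphi'(\bar g_i(x^k)/p_i^k)\big)\big\}.
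\end{aligned}$$
Here $\mu\ge0$, $\delta\in[0,1)$, and $\beta_k\in(0,1]$ is the quantity $1-\gamma^k$ of [1]. The penalty $p_i^{k+1}$ is the projection onto $[\ell_c,u_c]\subset(0,\infty)$ of
$$\rho\lambda_i^{k+1}\qquad\text{or}\qquad\Big(\kappa_k+\frac{1-\kappa_k}{\varphi'(\bar g_i(x^k))+10^{-8}}\Big)p_i^k .$$

A *configuration* is a choice of $\varphi$, the penalty rule, $\lambda^0,p^0$, and all hyperparameters and schedules. A run is *bounded* if $\sup_k\|x^k\|$ is almost surely at most a deterministic constant.

**Fact 1** ([1, Theorem 1]). *Let the dataset be finite, the sample functions locally Lipschitz and definable, and the run bounded. Suppose that $\sum\alpha_k=\infty$ and that $\alpha_k^2$, $\beta_k$ and $1-\kappa_k$ are summable. Then almost surely $(\lambda^k,p^k)\to(\hat\lambda,\hat p)$, and every limit point $\hat x$ satisfies $0\in\mathbb E\,\partial_x\bar{\mathcal L}_{\hat p}(\hat x,\hat\lambda)$, where the expectation is over a fresh batch.*

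## 3 Limits of SPBM

**Problem class.** Put $D_0(x)=\mathbb E\,\partial f(x,\xi)$ and $D_i(x)=\mathbb E\,\partial g_i(x,\xi)$. For smooth problems these are the gradients. Fix $A\ge10$.

**Assumption 1** (the class $\mathcal P_m$).

1. The sample functions are locally Lipschitz, with integrable constants, and definable in one o-minimal structure containing $\mathbb R_{\exp}$.
2. All elements of $D_0(x),\dots,D_m(x)$ have norm at most $A$. For all $x$, $i$ and unit vectors $e$, the variables $X=g_i(x,\xi)$ and $X=\max\langle\partial g_i(x,\xi),e\rangle$ are $A$-sub-Gaussian: $\mathbb E\exp(t(X-\mathbb EX))\le\exp(A^2t^2/2)$ for all $t$.
3. (No traps.) $\operatorname{dist}(0,\sum_iy_iD_i(x))\ge\|y\|_1/A$ whenever $y\ge0$ is supported on $\{i:g_i(x)\ge-1\}$.

Item 3 is a uniform Mangasarian–Fromovitz condition, and it excludes the flat example of [1]. With $t^\pm=\max\{\pm t,0\}$, we measure accuracy by the KKT residual
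$$\operatorname{res}(x)=\max_i g_i(x)^++\inf_{y\ge0}\Big\{\operatorname{dist}\Big(0,D_0(x)+\sum_iy_iD_i(x)\Big)+\sum_iy_i\,g_i(x)^-\Big\}.$$
Adding constant constraints $g_i\equiv-2$ changes neither the residual nor the primal iterates. Examples with few constraints therefore extend to larger $m$.

### 3.1 Theoretical Analysis of Mini-Batch Penalties

We first ask whether a better $\varphi$, or perfectly tuned multipliers, could make the bias harmless. Let $\mathbf g(x)=(g_i(x,\xi_b))\in\mathbb R^{m\times B}$. Call $\Psi:\mathbb R^{m\times B}\to\mathbb R$ *admissible* if $\Psi=\Psi_1+\Psi_2$, where

- $\Psi_1$ is any Borel function of the row means $\bar g$,
- $\Psi_2$ is any convex function of the whole matrix,
- $\Psi_1(\mathbf g(x))$ and $\Psi_2(\mathbf g(x))$ are integrable for every $x$.

This covers the SPBM penalty for every $(\lambda,p)$, as well as quadratic, exponential and exact penalties.

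**Theorem 1** (Lower bound for all admissible penalties). *For all $m,B\ge1$ there is a $C^2$ problem in $\mathcal P_m$, with Gaussian noise and affine mean constraints, with the following properties. Its only KKT point is the global minimizer, and it satisfies linear independence, strict complementarity and second-order sufficiency. For every admissible $\Psi$, every local minimizer $x$ of $f+\mathbb E\Psi(\mathbf g)$ satisfies*
$$\operatorname{res}(x)\ge\frac1{50}\sqrt{\frac{\log(1+\min\{m,B\})}{B}}.$$

The proof (Appendix B.1) rests on the heat equation. To create a local minimum near the solution, the expected penalty must be curved in the constraint values. The heat equation converts this curvature into a force on the noise level, and that force destroys stationarity.

The objective in Theorem 1 has curvature growing with $B$. For a fixed smooth objective, the same proof gives a lower bound of order $1/B$.

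Some restriction on $\Psi$ is needed. For $B\ge2$, the standard U-statistic $\frac1{B(B-1)}\sum_{b\ne b'}g_i(x,\xi_b)g_i(x,\xi_{b'})$ has mean exactly $g_i(x)^2$, so it supplies curvature without bias.

### 3.2 Convergence Analysis

Call a configuration *standard* if $\alpha_k=ak^{-\theta}$ for $k\ge1$, with $a>0$ and $\theta\in(\frac12,1]$, and one of the following holds:

- **(S)** $\sum\beta_k<\infty$ and $\sum(1-\kappa_k)<\infty$;
- **(N)** $\beta_k$ is nonincreasing and $\sum\beta_k=\infty$.

These primal steps include all those proposed in [1]. Case (S) is the setting of Fact 1. Case (N) is the monotone form of the extension left open there, and it includes constant $\gamma$.

**Theorem 2** (Non-summable schedules cycle). *For every standard configuration of type (N), there are a definable $C^2$ function $f$ on $\mathbb R^2$ with $\|\nabla f\|\le10$, a number $h>0$, and a nonempty open set of initial points with the following property. On the noiseless problem of minimizing $f$ subject to $g(x)=x_2\le0$:*

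1. *the iterates are bounded;*
2. *$\limsup_k g(x^k)\ge4h$, where $h=1$ if $\theta<1$;*
3. *some limit point has residual at least $1$ and is not critical for $\bar{\mathcal L}_p(\cdot,\lambda)$ for any $(\lambda,p)$.*

*Proof sketch (full proof in Appendix B.4).* The penalty term is multiplied by $\lambda$, so it disappears when $\lambda$ does. The iterates follow a closed valley. A long feasible plateau makes $\lambda$ so small that they then cross the constraint almost unopposed. When $\lambda$ recovers, it pushes them over a ridge and back to the plateau. ∎

The next result shows that the threshold $1/k$ for the primal steps is sharp.

**Proposition 1** (Steps $o(1/k)$ give KKT points). *Take a problem in $\mathcal P_m$ with a finite dataset and noiseless constraints. Let $\ell_c=u_c$, $\Lambda>A^2$, and $\beta_k=b(k+1)^{-\theta'}$ with $b\in(0,1]$ and $\theta'\in[0,1)$. If $\sum\alpha_k=\infty$ and $k\alpha_k\to0$, then almost surely every limit point of a bounded run has residual $0$.* (Proof in Appendix B.5.)

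For these hyperparameters, steps of order $1/(k\log k)$ thus succeed on all such problems, while steps $a/k$ fail on one of them, however small $a$ is.

We return to sampled constraints. Say that a configuration *guarantees accuracy* $r$ if, in every bounded run on every problem in $\mathcal P_m$ with a finite dataset, almost surely all limit points have residual at most $r$.

**Theorem 3** (Optimal accuracy). *There are $C>0$ and $\epsilon_0\in(0,\frac13]$, depending only on $A$, such that the following hold whenever $\epsilon=\sqrt{\log(m+1)/B}\le\epsilon_0$.*

1. *Every standard configuration of type (S) with $\lambda_i^0=\Lambda=1/m$, $\ell_c=u_c=\epsilon/m$ and $\sum\beta_k\le\frac12$ guarantees accuracy $C\epsilon$.*
2. *No standard configuration guarantees an accuracy smaller than $\epsilon/20000$.*

Item 1 is proved in Appendix B.2. Item 2 follows from Theorem 2 for type (N), and is proved in Appendix B.3 for type (S).

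**Conclusion.** On trap-free problems, the criticality theorem for SPBM can be strengthened to approximate feasibility and complementarity. Among standard configurations, the optimal error is of order $\sqrt{\log(m+1)/B}$, and it is attained with multipliers that barely move.

**Limitations.** We do not treat Adam steps or a positive lower clip on $\lambda$. Theorem 3 does not cover steps $o(1/k)$, non-monotone non-summable $\beta_k$, or summable $\beta_k$ combined with non-summable $1-\kappa_k$. The examples behind Theorems 2 and 3 depend on the configuration. The example of Theorem 1 does not, but it uses Gaussian data and concerns local minimizers rather than iterates.

# Supplementary material

## A Preliminaries

Write $d^k=x^k-s^k$. Then $d^{k+1}=\delta\big((1-\mu\alpha_k)d^k-\alpha_k\nabla^k\big)$. If $\mu\alpha_k\le1$ and $\|\nabla^k\|\le G$, this gives
$$\|d^{k+1}\|\le\delta\|d^k\|+G\alpha_k.\tag{3}$$
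In particular, $d^k\to0$ when $\nabla^k$ is bounded and $\alpha_k\to0$.

Suppose that $\alpha_k$ is nonincreasing for $k\ge N$ and that (3) holds for $N\le k<N'$. Multiplying (3) by $\alpha_{k+1}\le\alpha_k$ and summing yields
$$\sum_{k=N}^{N'}\alpha_k\|d^k\|\le\frac{\alpha_N\|d^N\|+G\sum_{k\ge N}\alpha_k^2}{1-\delta}.\tag{4}$$

Clarke subdifferentials of definable locally Lipschitz functions are conservative fields, and conservative fields obey the sum and chain rules [10]. We also use the following combination of [9, Theorem 3.2] with [10, Lemma 2 and Theorem 5], which underlies Fact 1.

**Fact 2.** *Let $\mathcal G$ be a definable convex-valued conservative field of a definable locally Lipschitz function. Let $x^{k+1}=x^k-\alpha_k(y^k+\zeta^k)$, where $x^k$ and $y^k$ are bounded, $\sum\alpha_k=\infty$, $\sum\alpha_k^2<\infty$, and $\sum\alpha_k\zeta^k$ converges. Suppose that $\operatorname{dist}(y^{k_j},\mathcal G(\hat x))\to0$ whenever $x^{k_j}\to\hat x$. Then $0\in\mathcal G(\hat x)$ at every limit point $\hat x$.*

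## B Theoretical Results

### B.1 Bias of Admissible Penalties: Proof of Theorem 1

*Step 1 (The problem).* Let $x=(t,u)\in\mathbb R^m\times\mathbb R$, and use the linear coordinates $z_1=t_1$ and $z_i=t_1+t_i$ for $i\ge2$. Let $S$ be a semialgebraic $C^2$ function with $|S|\le2$, $|S'|\le1$, and $S(u)=u$ on $[\frac12,\frac32]$. For $\tau>0$ and $\xi\sim\mathcal N(0,I_m)$, set
$$g_i(x,\xi)=z_i+S(u)\xi_i,\qquad f(x)=F(z)+\sqrt{1+(u-1)^2},$$
$$F(z)=-\frac1m\sum_iz_i-\tau\log\Big(1+\sum_ie^{z_i/\tau}\Big).$$
Put $e_i=e^{z_i/\tau}$, $\pi_i=e_i/(1+\sum_je_j)$, and $q_i=-\partial_{z_i}F=1/m+\pi_i$.

Since $\|q\|_1\le2$ and every $\nabla g_i$ has first coordinate $1$, the problem lies in $\mathcal P_m$. Stationarity forces the multipliers to equal $q>0$. The only KKT point is therefore $z=0$, $u=1$, and it is the global minimizer. The constraint gradients are independent, and the curvature along the remaining direction $u$ is $1$.

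We show that every local minimizer has residual at least
$$r:=\min\Big\{\frac{\tau\log(m+1)}{20},\ \frac1{32\tau B},\ \frac1{12\sqrt m}\Big\}.\tag{5}$$

*Step 2 (Curvature forces a bias).* Let $W$ be a standard Gaussian $m\times B$ matrix, and put $V(Z,u)=\mathbb E\Psi(Z+uW)$. Integrability at $z=0$, $u=\frac32$ lets us differentiate the Gaussian density under the integral for $0<u<\frac32$. On this range $V$ is smooth and satisfies the heat equation $\partial_uV=u\Delta_ZV$.

For $u\in(\frac12,\frac32)$, the expected penalty is $U(z,u)=V(z\mathbf 1^\top,u)$. Let $M_i$ be the $B\times B$ block of $\nabla_Z^2V$ that belongs to row $i$. Then $\partial_{z_i}^2U=\mathbf 1^\top M_i\mathbf 1$. The contribution of $\Psi_1$ to $M_i$ is a multiple of $\mathbf 1\mathbf 1^\top$, and that of $\Psi_2$ is positive semidefinite. Both kinds of matrix satisfy $\mathbf 1^\top M\mathbf 1\le B\operatorname{tr}M$. Summing over $i$ gives
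$$\partial_uU\ge\frac uB\,\Delta_zU.\tag{6}$$

*Step 3 (Accuracy forces curvature).* Suppose $\operatorname{res}(x)<r$, and take $y\ge0$ witnessing this. The vector $\nabla f+\sum_i y_i\nabla g_i$ has norm less than $r$. Its components are
$$\sum_i(y_i-q_i),\qquad (y_i-q_i)_{i\ge2},\qquad \omega:=\frac{u-1}{\sqrt{1+(u-1)^2}}.$$
Hence $\|y-q\|_1\le3\sqrt m\,r\le\frac14$ and $|\omega|<r$. In particular, $u\in(\frac12,\frac32)$.

Let $I=\{i:z_i<-4r\}$. The complementarity term gives $\sum_{i\in I}y_i\le\frac14$, so $|I|/m\le\sum_{i\in I}q_i\le\frac12$. The feasibility term gives $z_i\le r$ for all $i$. Put $E=(m+1)^{1/20}\ge e^{r/\tau}$. Then every $e_i\le E$, and at least $m/2$ of the $e_i$ are at least $E^{-4}$. Since $\frac m2E^{-5}\ge\frac13$,
$$\sum_ie_i\ge\frac13,\qquad 1+\sum_{i\ne j}e_i\ge\frac m2E^{-4}\ge\frac{e_j}3\quad\text{for each }j.$$
Thus $\sum_i\pi_i\ge\frac14$ and $1-\pi_j\ge\frac14$ for each $j$. It follows that
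$$\Delta_zF=-\frac1\tau\sum_i\pi_i(1-\pi_i)\le-\frac1{16\tau}.$$

*Step 4 (Conclusion).* If this $x$ is a local minimizer, then $\Delta_z(F+U)\ge0$ and $\omega+\partial_uU=0$. By (6), $|\omega|\ge1/(32\tau B)\ge r$, a contradiction. This proves the bound (5).

If $m\le\sqrt B$, take $\tau=(B\log(m+1))^{-1/2}$. Then $\epsilon\sqrt m\le1$, so $r=\epsilon/32$. In general, use $m'=\min\{m,\lfloor\sqrt B\rfloor\}$ constraints and pad with constant ones. The claim follows from $\log(1+m')\ge\frac12\log(1+\min\{m,B\})$ and $32\sqrt2<50$. ∎

### B.2 Upper Bound: Proof of Theorem 3(1)

Constants $C$ depend only on $A$. Since $\lambda_i^{k+1}\ge(1-\beta_k)\lambda_i^k$, we have $\hat\lambda_i\in[\frac1{2m},\frac1m]$. Put $p=\epsilon/m$, and fix a point $x$ satisfying the conclusion of Fact 1. For a fresh batch, define
$$w_i=\hat\lambda_i\varphi'(\bar g_i(x)/p),\qquad y_i=\mathbb Ew_i,\qquad Y=\sum_iy_i.$$

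*Step 1 (Weights against noise).* Since $\varphi''\le1$, we have $\operatorname{Var}w_i\le A^2/(B\epsilon^2)\le4A^2$. Hence $\|w_i\|_{L^2}\le y_i+2A$.

Let $X_1,\dots,X_m$ be any centered $(A/\sqrt B)$-sub-Gaussian variables. For $t\ge0$,
$$\mathbb P(|X_i|>2A\epsilon+t)\le2(m+1)^{-2}e^{-Bt^2/(2A^2)}.$$
Integrating gives $\|(|X_i|-2A\epsilon)^+\|_{L^2}\le2A/((m+1)\sqrt B)$. By Cauchy–Schwarz,
$$\sum_i\mathbb E\big[w_i|X_i|\big]\le2A\epsilon Y+\frac{2A(Y+2Am)}{(m+1)\sqrt B}\le C\epsilon(1+Y).\tag{7}$$

*Step 2 (Stationarity).* Fix a unit vector $e$ and put $h_i=\max\langle D_i(x),e\rangle$. Write the batch mean of $\max\langle\partial g_i(x,\xi),e\rangle$ as $h_i+X_i$. Criticality, Clarke's sum and chain rules, and (7) give
$$0\le h_0+\sum_i\mathbb E[w_i(h_i+X_i)]\le h_0+\sum_iy_ih_i+C\epsilon(1+Y).$$
This holds for every $e$, and the sets $D_i(x)$ are compact and convex. Therefore
$$\operatorname{dist}\Big(0,D_0(x)+\sum_iy_iD_i(x)\Big)\le C\epsilon(1+Y).\tag{8}$$

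*Step 3 (Complementarity).* By (2), $w_i\bar g_i^-\le\hat\lambda_ip$. Also $g_i^-\le\bar g_i^-+|\bar g_i-g_i|$. Applying (7) to $X_i=\bar g_i-g_i$ gives
$$\sum_iy_ig_i(x)^-\le C\epsilon(1+Y).\tag{9}$$

*Step 4 (Feasibility).* Let $Y'$ be the sum of the $y_i$ with $g_i(x)<-1$. By (9), $Y'\le C\epsilon(1+Y)$. Assumption 1 and (8) give
$$(Y-Y')/A\le A+AY'+C\epsilon(1+Y).$$
So $Y\le C$ when $\epsilon_0$ is small enough. Finally, $\varphi'(t)\ge1+t$ gives $y_i\ge\hat\lambda_ig_i(x)/p$, so $g_i(x)\le2\epsilon Y$. Together with (8) and (9), this yields $\operatorname{res}(x)\le C\epsilon$. ∎

### B.3 Lower Bound: Proof of Theorem 3(2) for Type (S)

Put $t=\sqrt{(4+\log m)/B}$ and $r=t/10\ge\epsilon/10$. Since $\epsilon\le\frac13$, we have $t\le1$.

*Step 1 (The problem).* Feed the constant value $\bar g\equiv-2$ into the dual and penalty updates. Their increments are $O(\beta_k+1-\kappa_k)$, so they converge to some $(\lambda^\circ,p^\circ)$. On $\mathbb R$, take $f(x)=-\vartheta\min\{x,1\}$, and distinguish two cases.

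- *Case 1: $\lambda_j^\circ\varphi'(r/p_j^\circ)<\frac12$ for some $j$.* Take $\vartheta=1$, $g_j=\max\{x,-2\}$, and $g_i\equiv-2$ for $i\ne j$.
- *Case 2: otherwise.* Take $\vartheta=10^{-3}$, let $\xi$ be a uniform sign, and for all $i$ put
$$g_i(x,\xi)=\max\{x,-2\}+\xi\min\{(x+2)^+,1\}.$$

Both problems lie in $\mathcal P_m$.

*Step 2 (The run).* While $x^k<-2$, we have $\bar g\equiv-2$ and $\nabla^k=-\vartheta$. For any $N$, we may therefore take $x^0$ so negative that $x^k<-2$ for all $k\le N$. Then $|d^N|$ is bounded independently of $N$.

For $x^k\le2$ we have $\bar g_i\in[-2,3]$, and $|\nabla^k|\le G$ for a constant $G$. Moreover, $\nabla^k\ge0$ for $x^k>1$, and $\nabla^k<0$ for $x^k<-2$. For large $N$, (4) gives $G\alpha_N+\mu\sum_{k\ge N}\alpha_k|d^k|\le1$, with the sum taken up to any first exit from $[x^N-1,2]$. Such an exit is therefore impossible, and the run is bounded.

The dual and penalty increments after time $N$ remain $O(\beta_k+1-\kappa_k)$. By increasing $N$, we make $(\hat\lambda,\hat p)$ as close as we wish to $(\lambda^\circ,p^\circ)$, for every realization. Let $\hat x$ be a limit point. By Fact 1, it is almost surely critical.

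*Step 3 (Case 1).* For $x\le r$, every subgradient of the limiting Lagrangian is at most $-1+\hat\lambda_j\varphi'(r/\hat p_j)<0$. So $\hat x>r$, and $\operatorname{res}(\hat x)\ge r$.

*Step 4 (Case 2).* Let $\bar\xi$ be the batch mean and $Z=e^{tB\bar\xi}$. The Paley–Zygmund inequality gives
$$\mathbb P\big(Z\ge\tfrac12\mathbb EZ\big)\ge\tfrac14(1+\tanh^2t)^{-B}\ge\tfrac14e^{-Bt^2}=\frac{e^{-4}}{4m}.$$
Since $\log\cosh t\ge5t^2/12$ and $Bt^2\ge4$, this event implies $\bar\xi\ge(\frac5{12}-\frac{\log2}4)t\ge2r$.

For large $N$, every $\hat\lambda_i\varphi'(r/\hat p_i)$ is at least $\frac14$. For $x\ge-r$, each element of $\mathbb E\,\partial_x\bar{\mathcal L}_{\hat p}(x,\hat\lambda)$ is then at least
$$-\vartheta+\frac m4\,\mathbb P(\bar\xi\ge2r)\ge-10^{-3}+\frac{e^{-4}}{16}>0.$$
So $\hat x<-r$. There $D_0=\{-\vartheta\}$, $D_i\subseteq[0,2]$ and $g_i^-\ge r$. Hence
$$\operatorname{res}(\hat x)\ge\inf_{Y\ge0}\{(\vartheta-2Y)^++rY\}=r\vartheta/2\ge\epsilon/20000.\qquad∎$$

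### B.4 Counterexample: Proof of Theorem 2

Write $w_k=\lambda^k\varphi'(g(x^k)/p^k)$, so that $\nabla^k=\nabla f(x^k)+(0,w_k)$. About the penalty rule we use only that $p^k\in[\ell_c,u_c]$ for $k\ge1$ and that the update is continuous.

*Step 1 (The loop).* For $h\in(0,1]$ and $K\ge10$, let $\Gamma$ consist of the two sides $\{\pm h\}\times[-K,4h]$ and two caps. The caps are the upper half of $x_1^4+(x_2-4h)^4=h^4$ and the lower half of $x_1^4+(x_2+K)^4=h^4$. This is a closed $C^3$ curve, which we orient counterclockwise. Let $\mathsf L(y)$ and $\mathsf R(y)$ be the points at height $y$ on its left and right sides.

Let $n$ be the signed distance to $\Gamma$, and let $\sigma$ be the arc length of the nearest point. There is an absolute constant $c_0\in(0,\frac1{10})$ such that, with $r=c_0h$, both are $C^2$ on the tube $|n|\le3r$. Their derivatives are bounded independently of $K$. Moreover, $\nabla n=\mathbf n$ and $\nabla\sigma=J\mathbf t$, where $\mathbf n$ and $\mathbf t$ are the unit normal and tangent. Here $J\in[\frac12,2]$, and $J=1$ along the sides.

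Define
$$v=\frac{c_0\min\{1,\Lambda\}}{100},\quad T=\frac{100h}v,\quad \omega=\min\Big\{\frac v{16},\frac r4\Big\},\quad b_+=\frac{6h}{\ell_c},\quad b_-=1-\varphi'\Big(-\frac h{u_c}\Big).$$
Since $\varphi''$ is positive and continuous, there is an integer $Q\ge1$, independent of $h$, with $Qb_-\ge2b_+$. Fix $h$ so that $\lim_k k\alpha_k>6QT$. If $\theta<1$, the limit is infinite and we take $h=1$.

In the tube $g\le6h$. So for $k\ge1$ and $x^k$ in the tube,
$$w_k\le(1+b_+)\lambda^k,\qquad\lambda^{k+1}\le e^{b_+\beta_k}\lambda^k,\qquad\lambda^{k+1}\le e^{-b_-\beta_k}\lambda^k\ \text{ if }g(x^k)\le-h.\tag{10}$$

*Step 2 (The objective).* For $\eta>0$, choose a periodic piecewise polynomial $C^2$ function $H(\sigma)$ such that:

- $-1\le H'\le20v$ everywhere, and $H'=-1$ at $\mathsf L(0)$;
- $H'<0$ outside the open arc from $\mathsf L(3h)$ to $\mathsf L(2h)$, which we call the *ridge*;
- $H'\ge-\eta$ on the right side below $\mathsf R(-3h)$;
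- $H'=-v$ on the arc from $\mathsf R(-2h)$ to $\mathsf L(3h)$.

The last arc has length at most $11h$, and the total descent elsewhere can be kept below $vh$. The ridge has length $h$, so it can regain the lost height at slope at most $20v$. Thus $H$ exists, and we may take $|H|\le12vh$.

Let $\chi$ be a semialgebraic $C^2$ cutoff with values in $[0,1]$ and $|\chi'|\le2$, equal to $1$ on $[-2,2]$ and to $0$ outside $[-3,3]$. Set
$$f=\chi(n/r)\big(H(\sigma)+n^2/2\big),$$
extended by zero. Then $f$ is $C^2$, is definable in $\mathbb R_{\mathrm{an},\exp}$, and has $\|\nabla f\|\le10$.

*Step 3 (Dynamics in the tube).* Lift $\sigma$ to $\mathbb R$. While $|n^k|\le r$ and the steps are small, Taylor's formula for $\sigma$ and $n$ gives
$$\sigma^{k+1}=\sigma^k+\alpha_kV_k+e_k,\qquad V_k=-J^2H'(\sigma^k)-Jw_k\mathbf t_2,$$
$$n^{k+1}=(1-\alpha_k)n^k-\alpha_kw_k\mathbf n_2+e_k'.$$
The errors satisfy $|e_k|+|e'_k|\le C(\alpha_k^2+\alpha_k\|d^k\|)$, with $C$ independent of $\eta$, $K$ and $H$.

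Put $\nu=r/100$. By (4), there is an $N$, also independent of $\eta$, $K$ and $H$, with the following property. If $\|d^N\|\le1$, then from time $N$ on, as long as $|n^k|\le r$,
$$\alpha_k\le\nu,\qquad\alpha_k|V_k|\le\nu,\qquad\sum_{j=N}^k(|e_j|+|e'_j|)\le\nu,\qquad k\alpha_k>6QT.$$

Now take $\eta$ small and $K$ large, so that, with $C_1=1/\varphi'(-5/\ell_c)$,
$$\frac h{2\eta}>6QT,\qquad(1+b_+)\sqrt{C_1\Lambda\eta}\le\omega,\qquad\Lambda\varphi'\Big(-\frac{K-1}{u_c}\Big)\le\omega.\tag{11}$$
Start at $x^0=\mathsf R(-K/2)$. During the first $N$ steps the gradients are vertical, and they tend to zero as $\eta\to0$ and $K\to\infty$. We may therefore also assume $\|x^N-\mathsf R(-K/2)\|<r/4$ and $\|d^N\|<1$. By continuity, these two inequalities hold on an open set of initial points.

Two observations follow.

- *Confinement.* As long as $|w_k\mathbf n_2|\le\omega$, the recursion for $n$ gives $|n^{k+1}|\le r/4+\nu<r$. Along the sides $\mathbf n_2=0$, and on the lower cap $w_k\le\omega$ by (11). It remains only to check that $w_k\le\omega$ on the upper cap.
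- *No return.* On the left side off the ridge, $V_k=-H'+w_k>0$. Since $3\nu<h$, the iterates cannot cross an arc of length $h$ in that region backwards.

*Step 4 (One lap).* Suppose that at some time $k\ge N$ the iterate lies along the lower arc from $\mathsf L(-2h)$ to $\mathsf R(-4h)$. This holds at time $N$.

(a) *It reaches $\mathsf R(-h)$.* Until it does, $g\le-h$, because it cannot return past $\mathsf L(-h)$. If this lasted forever, (10) and $\sum\beta_k=\infty$ would give $w_k\to0$. Then $V_k$ would eventually exceed a positive constant, which contradicts $\sum\alpha_k=\infty$. Let $k_3$ be the first time it reaches $\mathsf R(-h)$.

(b) *The multiplier is then very small.* Let $k_1$ be the last time before $k_3$ at or behind $\mathsf R(-4h)$. Let $k_2$ be the next time at or beyond $\mathsf R(-3h)$. On $[k_1,k_2)$ we have $V_k\le\eta-w_k$ and $\sum\alpha_kV_k\ge h-\nu\ge h/2$. Hence $\sum_{k_1\le k<k_3}\alpha_k\ge h/(2\eta)>6QT$. Also $w_k<\eta$ for some $k\in[k_1,k_2)$, and since $g\ge-5$ there, $\lambda^k\le C_1\eta$ for this $k$.

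Put $M=\lceil2T/\alpha_{k_3}\rceil$, so that $M\le3T/\alpha_{k_3}\le k_3/(2Q)$. The $QM$ steps preceding $k_3$ have total step size at most $2\alpha_{k_3}QM\le6QT$. They therefore lie in $[k_1,k_3)$, where $g\le-h$ and $\lambda^k$ decreases. We use (10) and the monotonicity of $\beta_k$, and bound a minimum by the geometric mean:
$$\lambda^{k_3}\le\min\big\{C_1\eta,\ \Lambda e^{-b_-QM\beta_{k_3}}\big\}\le\sqrt{C_1\Lambda\eta}\;e^{-b_+M\beta_{k_3}}.$$

(c) *It crosses the upper cap.* By (10), (11) and induction, we have $w_k\le\omega$ and $|n^k|\le r$ for $k_3\le k\le k_3+M$. During these steps, until the iterate reaches $\mathsf L(3h)$, it stays on the arc where $H'=-v$, and $V_k\ge v/4-2\omega\ge v/8$. The $M$ steps have total step size at least $M\alpha_{k_3}/2\ge T$. The distance to cover is at most $10h<vT/8-\nu$. So it reaches $\mathsf L(3h)$ within $M$ steps.

(d) *It climbs the ridge.* It cannot return to the upper cap. If it never reached $\mathsf L(h)$, then $g\ge h$ would hold forever, and so
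$$\lambda^{k+1}\ge\min\{\Lambda,(1+h\beta_k/u_c)\lambda^k\}.$$
Since $\lambda^k>0$ and $\sum\beta_k=\infty$, eventually $\lambda^k=\Lambda$. Then $V_k\ge\Lambda-20v>0$, a contradiction. Once at $\mathsf L(h)$, it cannot return to the ridge, and $V_k$ is bounded below by a positive constant until it reaches $\mathsf L(-2h)$. The lap then repeats.

*Step 5 (Conclusion).* The iterates stay in the tube and complete infinitely many laps with vanishing steps. This proves items 1 and 2. It also gives a limit point $\hat x$ whose nearest point on $\Gamma$ is $\mathsf L(0)$. There $\partial_{x_2}f=1$, so $\|\nabla f(\hat x)+y\nabla g\|\ge1$ for all $y\ge0$. This proves item 3. ∎

### B.5 Sharpness: Proof of Proposition 1

Write $p=\ell_c$. Boundedness and (3) give $d^k\to0$ and $\|x^{k+1}-x^k\|=o(1/k)$. Hence, for every $\eta\in(0,1)$,
$$\max_{\eta k\le j\le k}\|x^j-x^k\|\to0.\tag{12}$$

*Step 1 (The multipliers forget).* We claim that for each $\zeta>0$ and all large $k$,
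$$g_i(x^k)\ge\zeta\ \Rightarrow\ \lambda_i^k=\Lambda,\qquad g_i(x^k)\le-\zeta\ \Rightarrow\ \lambda_i^k\le\zeta.\tag{13}$$
Put $S_k=\sum_{j<k}\beta_j$ and $k'=\lceil\eta k\rceil$. Then $S_k\to\infty$ and $S_{k'}/S_k\to\eta^{1-\theta'}$. By the weighted AM–GM inequality, the dual factor at step $j$ is at least $\varphi'(g_i(x^j)/p^j_i)^{\beta_j}$. So $\log\lambda_i^j\ge-C(1+S_j)$ for all $j$.

If $g_i(x^k)\ge\zeta$, then (12) gives $g_i(x^j)\ge\zeta/2$ for $k'\le j\le k$. With $c=\log(1+\zeta/(2p))$, we obtain
$$\log\lambda_i^k\ge\min\{\log\Lambda,\ -C(1+S_{k'})+c(S_k-S_{k'})\}.$$
For small $\eta$ the second term tends to infinity, which proves the first implication. If $g_i(x^k)\le-\zeta$, then in the same way $\lambda_i^k\le\Lambda e^{-c'(S_k-S_{k'})}$, with $c'=1-\varphi'(-\zeta/(2p))>0$. This proves (13).

*Step 2 (An exact penalty).* Let $\psi(t)=p\varphi(t^+/p)$. Its subdifferential is $\{0\}$ for $t<0$, $[0,1]$ at $t=0$, and $\{1+t/p\}$ for $t>0$. The map
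$$\mathcal G(x)=D_0(x)+\Lambda\sum_i\partial\psi(g_i(x))\,\partial g_i(x)$$
is a definable convex-valued conservative field of $f+\Lambda\sum_i\psi\circ g_i$.

Since the constraints are noiseless, the conditional mean $y^k$ of $\nabla^k+\mu d^k$ lies in
$$D_0(x^k)+\sum_iw_i^k\,\partial g_i(x^k)+\mu d^k,\qquad w_i^k=\lambda_i^k\varphi'(g_i(x^k)/p),\quad k\ge1.$$
If $x^{k_j}\to\hat x$, then (13) and $\lambda_i^k\le\Lambda$ give $\operatorname{dist}\big(w_i^{k_j},\Lambda\partial\psi(g_i(\hat x))\big)\to0$. By upper semicontinuity, $\operatorname{dist}(y^{k_j},\mathcal G(\hat x))\to0$. The noise is a bounded martingale difference and $\sum\alpha_k^2<\infty$, so its weighted sum converges almost surely. Fact 2 now gives $0\in\mathcal G(\hat x)$.

*Step 3 (Feasibility).* We have $0\in D_0(\hat x)+\sum_iy_iD_i(\hat x)$ with $y_i\in\Lambda\partial\psi(g_i(\hat x))$. In particular, $y_i=0$ whenever $g_i(\hat x)<0$. Assumption 1 gives $\|y\|_1\le A^2<\Lambda$. A violated constraint would force $y_i\ge\Lambda$, so none is violated. Hence $\operatorname{res}(\hat x)=0$. ∎
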